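# On the limits of spatial adaptation by neural net type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sieved maximum likelihood estimators of a conditional log-hazard function based on nets with one hidden layer. There are $k\ge1$ covariates with a regular design, and the log-hazard has $p$ derivatives in $L^q$, where $1\le q<2$ and $pq>k+1$. For every monotone sigmoidal activation function, and however the number of nodes and the bound on the output weights are tuned, the worst case squared error is at least $n^{-2s/(2s+k+1)}$ up to logarithms, where $s=p-k(1/q-1/2)<p$. This holds if the output weights are polynomially bounded, the effective dimension is at most $n^{1-\varepsilon}$, and the nets are bounded by an explicit power of $n$ before truncation. The standard sigmoid attains this rate up to logarithms. The last condition cannot be dropped: we construct a smooth activation function for which truncated nets with polynomial weights come arbitrarily close to the minimax exponent $2p/(2p+k+1)$.

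**Keywords:** neural net estimators, censoring model, lower bounds, spatial adaptation, truncation

## 1 Introduction

Döhler and Rüschendorf (2001), cited below as DR (2001), obtained convergence rates for maximum likelihood (ML) estimators of a log-hazard function based on truncated neural nets. Their benchmark is the minimax rate $n^{-2p/(2p+k+1)}$ of Kooperberg, Stone, and Truong (1995). They assume $p$ derivatives in $L^q$ with $q\ge2$, and they discuss two ways to better results: other activation functions, and bounds on the output weights.

Nearly optimal regression rates for nets with one hidden layer have since been proved on $L^2$-Sobolev and Hölder classes; see Tinsi and Dalalyan (2021) and Yang and Zhou (2023). For $q<2$ the smoothness may vary from place to place. Linear estimators are then suboptimal, while wavelet thresholding (Donoho and Johnstone (1998)) and deep nets (Suzuki (2019)) remain nearly optimal. For one hidden layer of rectified power units, Mao, Siegel, and Xu (2024) list even the approximation problem in this range as open.

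In this paper we determine what the two proposals of DR (2001) can achieve for $q<2$, $pq>k+1$. Section 2 shows that, under the growth conditions (2.5), every choice of activation function, weight bound and number of nodes reduces the smoothness $p$ in the rate to at most

$$s=p-k\tau,\qquad \tau=\frac1q-\frac12. \tag{1.1}$$

Section 3 shows that the standard sigmoid attains this rate. For linear regression estimators the corresponding number is $p-(k+1)\tau$, so these nets recover the loss in exactly one of the $k+1$ dimensions.

One of the growth conditions bounds the net before truncation. Section 4 shows by an example that without it the minimax exponent can be approached. Thus truncation, which in DR (2001) serves to keep the sieve bounded, can change the convergence rate by a power of $n$.

We use the right censoring model. Put $d=k+1\ge2$, $D=[0,1]^d$ and $z=(t,x)$. The failure time $T$ and the censoring time $T'\in[0,1]$ are conditionally independent given $X\in[0,1]^k$. The law of $(X,T')$ is fixed and *regular*: the density of $X$ is bounded away from $0$ and $\infty$, and $P(T'=1\mid X)$ is bounded away from $0$. We observe $n$ independent copies $(y_i,\delta_i,x_i)$ of $(T\wedge T',1_{\{T\le T'\}},X)$. The conditional log-hazard function of $T$ is $\alpha_0$, and the log-likelihood is

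$$L_n(\alpha)=\sum_{i=1}^n\Big(\delta_i\alpha(y_i,x_i)-\int_0^{y_i}e^{\alpha(t,x_i)}dt\Big).$$

Fix a known $L>0$. Throughout, $p\in\mathbb N$, $1\le q<2$, $pq>d$ and

$$W=\{\alpha:\ \|\alpha\|_{W^p_q(D)}\le1,\ \|\alpha\|_\infty\le L/2\}.$$

Note that $p>d\tau+d/2\ge2d\tau$ and $s>d/2$.

An *activation function* is a nondecreasing $\sigma:\mathbb R\to[0,1]$ with limits $0$ and $1$. Examples are the standard sigmoid $\sigma_s(v)=1/(1+e^{-v})$ and the threshold $1_{[0,\infty)}$. A *node* is a function $\sigma(a\cdot z+b)$. With $T_L$ the truncation to $[-L,L]$, put

$$
\begin{aligned}
\mathcal F(\beta,K)&=\Big\{\sum_{i=1}^Kc_i\sigma(a_i\cdot z+b_i):\ \sum_i|c_i|\le\beta\Big\},\\
\mathcal F_M(\beta,K)&=\{T_Lf:\ f\in\mathcal F(\beta,K),\ \sup_D|f|\le M\},\qquad L\le M\le\infty .
\end{aligned}\tag{1.2}
$$

The $a_i,b_i$ are unrestricted, and $K=\infty$ means any finite number of nodes. We call $\sum|c_i|$ the *weight* of the net. For $M=L$ nothing is truncated, and for $M=\infty$ truncation is unrestricted. An *ML-estimator* on a sieve is any element that maximizes $L_n$ up to an additive error of $1$.

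We write $\ell=\log n$. Norms refer to Lebesgue measure on $D$ unless stated otherwise. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We put $\widehat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$ and use the measure $(2\pi)^{-d}d\xi$ for frequencies.

## 2 Lower bounds for neural net ML-estimators

We first collect some tools. Let $|\alpha|,|\alpha_0|\le L$ and $G(v)=e^v-1-v$, and put

$$S_n(g)=\sum_i\Big(\delta_ig(y_i,x_i)-\int_0^{y_i}(ge^{\alpha_0})(t,x_i)\,dt\Big),\qquad V_n(g)=\sum_i\int_0^1g(t,x_i)\,dt .$$

Then

$$\Delta_n(\alpha):=L_n(\alpha)-L_n(\alpha_0)=S_n(\alpha-\alpha_0)-\sum_i\int_0^{y_i}\big(e^{\alpha_0}G(\alpha-\alpha_0)\big)(t,x_i)\,dt. \tag{2.1}$$

The summands of $S_n$ are counting process martingale integrals. By regularity of the design,

$$ES_1(g)=0,\qquad ES_1(g)^2\asymp\|g\|_2^2,\qquad -E\Delta_1(\alpha)\asymp\|\alpha-\alpha_0\|_2^2. \tag{2.2}$$

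**Lemma 2.1** *Let $\sigma$ be any activation function.*

*a) For $0<t\le1/2$, the class $\mathcal F(\beta,K)$ is covered by $((1+\beta)K/t)^{CK}$ brackets of $L^1$-size $t$, where $C=C(d)$.*

*b) For each $\lambda>0$ there are $\kappa_\lambda\in\mathbb R$ and $C_\lambda$, with $\kappa_{1/2}<0$, such that for $\beta\ge1$ and $K\le n$*

$$E\sup_{\alpha\in\mathcal F_\infty(\beta,K)}\exp\big(\lambda\Delta_n(\alpha)-\kappa_\lambda n\|\alpha-\alpha_0\|_2^2\big)\le C_\lambda(\beta n)^{C_0K}. \tag{2.3}$$

*Here $C_0\ge1$ depends only on $d$.*

*c) For $f\in\mathcal F(\beta,\infty)$ and $m\ge1$ there is a threshold net $f'$ with at most $m$ nodes and weight at most $2\beta$ such that*

$$\sup_D|f-f'|\le C\beta m^{-(d+1)/(2d)}. \tag{2.4}$$

**Proof:** a) The nodes form a VC-subgraph class. They therefore have a $ct^{d+1}$-net of size $t^{-C}$ in $L^1([-1,2]^d)$; see van der Vaart and Wellner (1996, Section 2.6). For $g=\sigma(a\cdot z+b)$ in this net put $g^\pm=\sigma(a\cdot z+b\pm t|a|)$. Then $\|g^+-g^-\|_1\le Ct$.

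Let $g'$ be a node within distance $ct^{d+1}$ of $g$, and let $z\in D$. On half of the ball of radius $t$ about $z$ we have $g'\ge g'(z)$ and $g\le g^+(z)$. For small $c$ this gives $g'(z)\le g^+(z)+t$, and likewise $g'(z)\ge g^-(z)-t$. So the nodes have polynomial bracketing numbers. For nets, use node brackets of size $t/(4+4\beta)$ and round the $c_i$ towards zero to multiples of $t/(4K)$.

b) The variable $\Delta_1(\alpha)$ is bounded and $Ee^{\Delta_1(\alpha)}=1$. Hence $E\Delta_1^2\asymp EG(\Delta_1)=-E\Delta_1$. By (2.2),

$$Ee^{\lambda\Delta_1(\alpha)}\le1+\kappa_\lambda\|\alpha-\alpha_0\|_2^2 .$$

We may take $\kappa_{1/2}<0$, since $Ee^{\Delta_1/2}=1-\frac12E(e^{\Delta_1/2}-1)^2$. Within a truncated bracket of size $1/n$, the expected oscillation of $\Delta_1(\alpha)$ and the oscillation of $\|\alpha-\alpha_0\|_2^2$ are $O(1/n)$. By independence each bracket contributes at most $C_\lambda$ to (2.3). Now use a).

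c) We use the following consequence of the discrepancy bound of Matoušek (1995). If a set system has $O(m^d)$ traces on any $m$ elements, then every probability measure is approximated on it, uniformly within $Cm^{-(d+1)/(2d)}$, by a probability measure with $m$ atoms. Its application to nets is due to Ma, Siegel, and Xu (2022).

Since $\sigma(v)=\int_0^11_{\{\sigma(v)>t\}}dt$, each node is a mixture of indicators of open or closed half-spaces, possibly degenerate. Any $m$ half-spaces produce $O(m^d)$ membership patterns. Apply the result separately to the terms with positive and with negative $c_i$. Finally, write open half-spaces as complements of closed ones. □

We define the *effective dimension* of a sieve by

$$J(\beta,K)=\min(K,J_\beta),\qquad J_\beta=(n\beta^2)^{d/(2d+1)},$$

and put $\gamma=(s-d/2)/(2s+d)\in(0,1/2)$.

**Theorem 2.2 (lower bound for every activation function)**
*Let $\sigma$ be any activation function, $B\ge1$ and $0<\varepsilon<1$. There are $\alpha_0=\alpha_{0,n}\in W$ for which the following holds with probability tending to one. Every ML-estimator $\widehat\alpha$ on every sieve $\mathcal F_M(\beta,K)$ with*

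$$\beta\le n^B,\qquad J(\beta,K)\le n^{1-\varepsilon},\qquad L\le M\le n^\gamma \tag{2.5}$$

*satisfies*

$$\|\widehat\alpha-\alpha_0\|_2^2\ge(\log n)^{-C}\,n^{-\frac{2s}{2s+d}}. \tag{2.6}$$

The bound holds for all these sieves at once. It therefore applies to any choice among them, whether by cross-validation, by a penalty increasing in weight and size, or by an oracle who knows $\alpha_0$.

If $\beta\le n^\gamma$, then $\mathcal F_\infty(\beta,K)=\mathcal F_{n^\gamma}(\beta,K)$ and $J(\beta,K)\le n^{2d/(2d+1)}$. So truncated nets with the slowly increasing weight bounds suggested in DR (2001) are covered for every $K\le\infty$.

For the proof we show that small sieves cannot approximate $\alpha_0$ and that large sieves overfit. Fix a cutoff $0\le\chi\le1$ of Gevrey class 2, supported in $D$ and equal to $1$ on $[1/4,3/4]^d$. Then $|\widehat\chi(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Define $h$ and $K_n$ by

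$$h^{-(2s+d)}=n\ell^{2k+6},\qquad K_n=\lfloor h^{-d}\ell^{-2k-3}\rfloor=\lfloor nh^{2s}\ell^3\rfloor. \tag{2.7}$$

The first proposition uses the concentration of the spectrum of a ridge function near a line, which is familiar from ridgelet analysis (Donoho (2001)). The target consists of only about $1/h$ bumps, but their signs have to be reproduced separately in about $h^{-k}$ directions.

**Proposition 2.3** *For large $n$ there is $\alpha_0\in W$ with $\|\alpha_0\|_2\asymp h^s$ and the following property. Every $\sigma$-net or threshold net $f$ with at most $K_n$ nodes, weight at most $2n^B$ and $\sup_D|f|\le2n^\gamma$ satisfies $\|T_Lf-\alpha_0\|_2\ge ch^s$.*

**Proof:** *The target.* Let $\psi$ be a tensor product of Meyer wavelets. It is a real Schwartz function with orthonormal integer translates, and its spectrum lies in an annulus $1\le|\xi|\le A$.

Select the points of $h\mathbb Z^d\cap[1/3,2/3]^d$ independently with probability $h^k$. A slab of width $h$ contains $O(h^{-k})$ of these lattice points, and slabs cut out at most $n^C$ different subsets. By Chernoff's inequality there is a selection $z_1,\dots,z_m$ with $m\asymp1/h$ that has at most $C\ell$ points in every slab of width $h$. For signs $\varepsilon_j$ to be chosen, put

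$$\psi_j=h^{-d/2}\psi\Big(\frac{\cdot-z_j}h\Big),\qquad \Psi=\sum_j\varepsilon_j\psi_j,\qquad \alpha_0=c_1h^{s+1/2}\Psi .$$

The bumps in $\alpha_0$ have height of order $c_1h^{p-k/q}\to0$, and

$$\|\alpha_0\|_{W^p_q}\le Cc_1h^{p-k/q}\,h^{-p}(mh^d)^{1/q}\le Cc_1 .$$

Thus $\alpha_0\in W$ for small $c_1$. Moreover $\|\widehat\Psi\|_2^2=m$, $\|\alpha_0\|_2\asymp h^s$ and $\|(1-\chi)\alpha_0\|_{L^2(\mathbb R^d)}=o(h^s)$.

*One sector.* Let $(u_r)$ be a maximal $h$-separated set of unit vectors. Partition $\Omega=\{1\le h|\xi|\le A\}$ into $O(h^{-k})$ sectors $\Omega_r$ whose directions are within $h$ of $u_r$. We claim that every unit vector $e\in L^2(\Omega_r)$ satisfies

$$\sum_j|\langle\widehat\psi_j,e\rangle|^2\le Ch^k\ell. \tag{2.8}$$

Indeed, $\langle\widehat\psi_j,e\rangle=F(z_j)$ for a function $F$ with $\|F\|_{L^2(\mathbb R^d)}^2\le Ch^d$. The spectrum of $F$ extends at most $A/h$ along $u_r$ and at most $A$ across it. Hence $F=F*\kappa$ for a kernel with

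$$\int|\kappa|\le C,\qquad |\kappa(z)|\le Ch^{-1}(1+|u_r\cdot z|/h)^{-2}.$$

By Cauchy–Schwarz, $|F(z_j)|^2\le C\int|F(z)|^2|\kappa(z_j-z)|\,dz$. The slab property gives $\sum_j|\kappa(z_j-z)|\le C\ell/h$, and (2.8) follows.

*The signs.* Fix $B'=B+2$. Choose a set $\mathcal H$ of at most $n^C$ nodes that is $n^{-B'}$-dense in $L^1$ among all $\sigma$-nodes and threshold nodes. For $I\subset\mathcal H$ let $P_{r,I}$ be the projection onto the span of $\{1_{\Omega_r}\widehat{\chi g}:g\in I\}$.

The unit sphere of this span has a $1/2$-net of size at most $25^{|I|}$, and there are at most $n^{Ci}$ pairs $(r,I)$ with $|I|=i\ge1$. Take random signs. By (2.8), Hoeffding's inequality and a union bound, some choice of signs satisfies

$$\|P_{r,I}\widehat\Psi\|_2^2\le C|I|h^k\ell^2\qquad\text{for all }r,I. \tag{2.9}$$

*All sectors.* Let $g$ be a node with direction $u$, where $u$ is arbitrary if $g$ is constant. Integrating first over the hyperplanes orthogonal to $u$ gives

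$$|\widehat{\chi g}(\xi)|\le C\int_{\mathbb R}|\widehat\chi(\xi+\lambda u)|\,d\lambda\le C\exp\big(-c\operatorname{dist}(\xi,\mathbb Ru)^{1/2}\big).$$

On $\Omega_r$ this is at most $n^{-B'}$, unless $u_r$ is within $C\ell^2h$ of $\pm u$. That happens for at most $C\ell^{2k}$ indices $r$.

Now let $f$ be as in the statement. Replace its nodes by their neighbours in $\mathcal H$, and in each sector discard the nodes that are negligible there. We obtain sets $I_r$ with $\sum_r|I_r|\le CK_n\ell^{2k}$ such that $1_\Omega\widehat{\chi f}$ is within $Cn^{-2}h^{-d/2}=o(h^s)$ of the space $V=\bigoplus_r\operatorname{range}P_{r,I_r}$.

By (2.9), the projection of $\widehat\Psi$ onto $V$ has squared norm at most $CK_nh^k\ell^{2k+2}\le Cm/\ell$. Therefore

$$\|\widehat{\chi f}-\widehat\alpha_0\|_{L^2(\Omega)}\ge ch^s. \tag{2.10}$$

*Truncation.* Suppose that $\|T_Lf-\alpha_0\|_2\le\eta h^s$ with $\eta\le1$. Then $\{z\in D:|f(z)|>L\}$ has measure at most $C\eta^2h^{2s}$. Since $n^\gamma\le h^{d/2-s}$, we get $\|f-T_Lf\|_1\le C\eta^2h^{s+d/2}$.

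As $|\Omega|\le Ch^{-d}$, the Fourier transform of $\chi(f-T_Lf)$ has $L^2(\Omega)$-norm at most $C\eta^2h^s$. So the left side of (2.10) is at most $C\eta h^s+o(h^s)$. This is impossible for small $\eta$. □

For large sieves the difficulty is that a net can raise the likelihood by narrow spikes at the observed failures, at almost no cost in $L^2$. We show that such nets are not the maximizers.

**Proposition 2.4** *Let $|\alpha_0|\le L$, $J_0\ge n^\varepsilon$ and $n\|\alpha_0\|_2^2=o(J_0)$. With probability tending to one, every ML-estimator on every $\mathcal F_M(\beta,K)$ with $M\ge L$, $\beta\le n^B$ and $J_0\le J:=J(\beta,K)\le n^{1-\varepsilon}$ satisfies*

$$\|\widehat\alpha-\alpha_0\|_2^2\ge\ell^{-C}J/n .$$

**Proof:** *Step 1: a lower bound for the likelihood.* Put $N=\min(J_\beta,n)$. We show that, with probability tending to one, all these estimators satisfy

$$\Delta_n(\widehat\alpha)\ge cJ\log(eN/J). \tag{2.11}$$

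After rounding $J$ and $N$ down to powers of two, only $O(\ell^2)$ pairs remain. Fix one of them.

We use nearly orthogonal ridge functions, as in Siegel and Xu (2024). Let $w=N^{-1/d}$ and let $z_0$ be the centre of $D$. Let $g\ne0$ be a step function supported in $[0,1]$ and orthogonal to the polynomials of degree less than $d$. Put

$$\phi_{u,b}(z)=g\big((u\cdot(z-z_0)-b)/w\big).$$

Here $u$ runs through a maximal $Rw$-separated subset of a fixed small spherical cap, and $b$ through $(b_u+2w\mathbb Z)\cap[-1/8,1/8]$. Choose the offsets $b_u$ so that no point lies on more than $d$ jump hyperplanes.

For $F_u=\sum_bc_{u,b}\phi_{u,b}$ we have $\int\chi F_u^2\asymp w|c_u|^2$. The function $g$ is the $d$-th derivative of a function supported in $[0,1]$. For $u\ne u'$, integrate by parts $d$ times along the unit vector in $\operatorname{span}(u,u')$ orthogonal to $u'$. This gives

$$\Big|\int\chi F_uF_{u'}\Big|\le C\Big(\frac w{|u-u'|}\Big)^d\,w\,|c_u|\,|c_{u'}|.$$

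We have $\sum_{u'\ne u}(w/|u-u'|)^d\le CR^{-d}$. For a large constant $R$ we thus obtain $N'\asymp N$ functions with

$$\Big\|\sum c_{u,b}\phi_{u,b}\Big\|_2^2\ge cw\sum c_{u,b}^2. \tag{2.12}$$

Form $j=\lfloor c_2J\rfloor$ disjoint blocks of $\lfloor N'/j\rfloor$ functions each. Choose one function and one sign from each block, add them, and multiply by $a$. There are $A^j$ such sums, where now $A=2\lfloor N'/j\rfloor$. Define $\Gamma,\rho,a$ by

$$\Gamma=j\log A\asymp J\log(eN/J),\qquad \rho^2=a^2jw=\eta\Gamma/n,$$

with a small constant $\eta$. For small $c_2$ we have $A\ge8$, and each sum is a threshold net with at most $K$ nodes. For small $\eta$ its weight is at most

$$Cja\le C(\eta N^{2+1/d}/n)^{1/2}\le\beta .$$

At any point at most $Cw^{-k}$ of the $\phi_{u,b}$ are nonzero, so a uniformly chosen sum has variance at most $C\rho^2$ there. The vector $(\phi_{u,b}(z))_{u,b}$ takes at most $n^C$ values. By the inequalities of Markov and Bernstein, at least half of the sums satisfy

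$$\|f\|_2\le C\rho,\qquad \sup_D|f|\le b_n:=C\ell(\rho+a).$$

Here $b_n\to0$ uniformly over the pairs, because $J\le n^{1-\varepsilon}$ and $nw\ge\sqrt n$.

A given sum differs in fewer than $j/4$ blocks from at most $2^jA^{j/4}$ sums. Greedy selection and (2.12) therefore give a family $\mathcal P$ of at least $e^{\Gamma/3}$ of these sums, with mutual distances at least $c\rho$.

For $f\in\mathcal P$ let $t_f\in\mathbb R^n$ be the vector of summands of $S_n(f)$, so that $\|t_f\|_\infty\le Cb_n$. Since $n\rho^2/b_n^2\gg\Gamma$, Chernoff's inequality and (2.2) show that, with probability at least $1-e^{-\Gamma}$,

$$|t_f-t_{f'}|^2\ge cn\rho^2\quad(f\ne f'),\qquad V_n(f^2)\le Cn\rho^2 .$$

We now use Sudakov minoration for random signs (Talagrand (2014, Chapter 5)). For $m$ vectors with mutual Euclidean distances at least $v$ and entries bounded by $b$, the expected maximum of the signed sums is at least $c\min(v\sqrt{\log m},v^2/b)$. Together with symmetrization this gives

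$$EZ\ge c\sqrt\eta\,\Gamma,\qquad Z=\max_{f\in\mathcal P}|S_n(f)|,$$

for large $n$, with $c$ independent of $\eta$. The variance bound for suprema of bounded centred empirical processes gives $\operatorname{Var}Z\le C(n\rho^2+EZ)$; see Boucheron, Lugosi, and Massart (2013, Chapter 11). Hence $Z\ge EZ/2$ with probability $1-O(1/\Gamma)$. These events hold for all $O(\ell^2)$ pairs with probability tending to one.

By (2.1),

$$\Delta_n(\pm f)\ge\pm S_n(f)-CV_n(f^2)-|S_n(\alpha_0)|-CV_n(\alpha_0^2).$$

The last two terms are $o_P(J_0)$. So for some $f\in\mathcal P$ and some sign, the right side is at least $(c\sqrt\eta-C\eta-o(1))\Gamma$. We fix $\eta$ so that $c\sqrt\eta>C\eta$.

Finally, replace each threshold $1_{[0,\infty)}(v)$ by $\sigma(rv)$ and let $r\to\infty$. By the choice of offsets, these $\sigma$-nets are eventually bounded by $b_n+Ca<L$, so they belong to the sieve. Their likelihoods converge almost surely to that of $\pm f$. This proves (2.11).

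*Step 2: the case $J_\beta\ge Jn^{\varepsilon/6}$.* Here $J=K$, and (2.11) gives $\Delta_n(\widehat\alpha)\ge c_3K\ell$. By (2.3) and Markov's inequality, with probability tending to one,

$$\lambda\Delta_n(\alpha)\le\kappa_\lambda n\|\alpha-\alpha_0\|_2^2+2C_0(B+1)K\ell$$

for all $K\le n$ and all $\alpha\in\mathcal F_\infty(n^B,K)$. Choose $\lambda$ with $\lambda c_3=2C_0(B+1)+1$. Then $\|\widehat\alpha-\alpha_0\|_2^2\ge cK\ell/n$.

*Step 3: the case $J_\beta<Jn^{\varepsilon/6}$.* Round $\beta$ and $K$ up to powers of two, and replace $K>n$ by $\infty$. Again $O(\ell^2)$ pairs remain. Put $\theta=\ell^{-4(d+1)}$ and $v=\theta^2\ell^{-5}$, and let

$$\mathcal G=\{g=\alpha-\alpha_0:\ \alpha\in\mathcal F_\infty(\beta,K),\ \|g\|_2^2\le vJ/(n\ell)\}.$$

We have $\Delta_n(\alpha)\le S_n(g)$. In view of (2.11), it suffices to prove $\sup_{\mathcal G}S_n(g)=o(J)$ with probability $1-o(\ell^{-2})$. We split $g=T_vg+(g-T_vg)$.

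By Lemma 2.1 a) and c), the $L^2$-bracketing entropy of $\mathcal G$ at size $t\le\sqrt{J/n}$ is at most

$$H(t)=CJ\big(\sqrt{J/n}\big/t\big)^{2d/(d+1)}\log(n/t).$$

The same bound holds, up to constants, for the summands of $S_n(T_vg)$. These are bounded by $Cv$ and have $L^2$-norm at most $Ct_0$, where $t_0=\theta\sqrt{J/n}$. Their entropy integral is $I\le C\sqrt\ell\,\theta^{1/(d+1)}J/\sqrt n$. The bracketing inequality of van der Vaart and Wellner (1996, Lemma 3.4.2) gives

$$E\sup_{\mathcal G}|S_n(T_vg)|\le C\big(\sqrt n\,I+vI^2/t_0^2\big)\le CJ\ell^{-3}.$$

So this supremum is at most $J/\sqrt\ell$ with probability $1-o(\ell^{-2})$.

For the second part, use (2.4) to approximate the underlying net within $v/3$ by a threshold net $f'$ with $m=\lceil C(\beta/v)^{2d/(d+1)}\rceil$ nodes. We have

$$\beta^{2d/(d+1)}=J_\beta(J_\beta/n)^{d/(d+1)}\le CJn^{-\varepsilon/4},$$

so $m\ell=o(J)$. Moreover,

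$$|g-T_vg|\le\big(|T_Lf'-\alpha_0|-2v/3\big)_+\le(|g|-v/3)_+\le3g^2/v .$$

By Lemma 2.1 a), $|g-T_vg|$ therefore lies below one of $e^{Cm\ell}$ fixed functions with values in $[0,2L]$ and integral at most $3J/(n\ell)+1/n$. Chernoff's inequality for these functions gives

$$\sup_{\mathcal G}|S_n(g-T_vg)|\le C(J/\ell+m\ell)=o(J)$$

with probability at least $1-1/n$. □

**Proof of Theorem 2.2:** Take $\alpha_0$ from Proposition 2.3 and put $J_0=nh^{2s}\ell$. After decreasing $\varepsilon$ we may assume $J_0\ge n^\varepsilon$. There are three cases.

If $J(\beta,K)\ge J_0$, Proposition 2.4 gives (2.6). If $K<J_0$, then $K\le K_n$ and Proposition 2.3 applies. If $J_\beta<J_0$, then by (2.4) each net of the sieve is uniformly within

$$C\sqrt{J_0/n}\,(J_0/K_n)^{(d+1)/(2d)}\le Ch^s\ell^{-1/2}$$

of a threshold net with $K_n$ nodes. Proposition 2.3 applies to that net, and (2.6) follows from (2.7). □

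## 3 Complexity regularized sigmoid net estimator

Fix $\beta\ge1$ and $M\ge L$. Define $(\alpha_n^*,K_n^*)$ as a maximizer, up to an additive error of $1$, of

$$L_n(\alpha)-4C_0K\log(\beta n),\qquad 1\le K\le n,\quad\alpha\in\mathcal F_M(\beta,K). \tag{3.1}$$

This estimator uses neither $p$ nor $q$. Its risk satisfies

$$E\|\alpha_n^*-\alpha_0\|_2^2\le C\min_{K\le n}\Big(\inf_{\alpha\in\mathcal F_M(\beta,K)}\|\alpha-\alpha_0\|_2^2+\frac{K\log(\beta n)}n\Big). \tag{3.2}$$

This is a version of the risk bound used in DR (2001), and it follows by the argument of Barron and Cover (1991). Multiply (2.3) for $\lambda=1/2$ by $(\beta n)^{-2C_0K}$, sum over $K$, and apply Jensen's inequality. The result is

$$|\kappa_{1/2}|\,nE\|\alpha_n^*-\alpha_0\|_2^2\le C-\tfrac12E\big(\Delta_n(\alpha_n^*)-4C_0K_n^*\log(\beta n)\big).$$

Comparing with a fixed pair $(\alpha,K)$ and using (2.2) gives (3.2). The same proof applies to the ML-estimator with a single $K$.

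For the approximation error we use a standard multiscale expansion. Fix a real radial function $\varphi$ such that $\widehat\varphi$ is of Gevrey class 2, equals $1$ on $1/2\le|\xi|\le2$, and is supported in $1/4\le|\xi|\le3$. Let $\mathcal A_n$ be the set of *atoms*

$$\varphi(z/h-\nu),\qquad h\in2^{\mathbb Z}\cap[1/n,2],\quad \nu\in\mathbb Z^d,\quad \operatorname{dist}(h\nu,D)\le h\ell^3 .$$

From now on $h$ denotes a variable scale.

**Lemma 3.1** *Let $h_0=n^{-\vartheta}$ with fixed $0<\vartheta<1/d$, let $\iota\in\{0,1\}$, and put $m_h=h_0^{-d}h^{\iota k}$. For large $n$ and every $\alpha_0\in W$ there is a linear combination $\widetilde\alpha$ of atoms, with bounded coefficients, such that*

$$\|\widetilde\alpha\|_\infty\le3L/4,\qquad\|\widetilde\alpha-\alpha_0\|_2\le C(h_0^{p-\iota k\tau}+1/n).$$

*It contains at most $Cm_h$ atoms of each scale $h<h_0$, and at most $h_0^{-d}\ell^C$ atoms altogether.*

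**Proof:** Extend $\alpha_0$ with bounded Sobolev norm and support in $(-1,2)^d$. Continue it with antiperiod $4$ in $z_1$ and period $4$ in the other variables. Its spectrum then lies in $|\xi|\ge\pi/4$.

Take a Littlewood–Paley decomposition into pieces with spectrum in $1/2\le h|\xi|\le2$, for dyadic $h\le2$. The piece of scale $h$ has $L^q$-norm $O(h^p)$ on a period cell. The sampling theorem and the Plancherel–Pólya inequality give

$$\alpha_0=\sum_h\sum_\nu a_{h,\nu}\,\varphi(\cdot/h-\nu),\qquad \|a_{h,\cdot}\|_{\ell^q(\text{cell})}\le Ch^{p-d/q}.$$

For $h<h_0$ discard the coefficients of modulus at most $h^{p-d/q}m_h^{-1/q}$. At most $Cm_h$ coefficients per cell remain. The discarded part of scale $h$ has $L^2$-norm at most $Ch^{d/2}$ times the $\ell^2$-norm of its coefficients in a cell, hence at most $Ch^{p-d\tau}m_h^{-\tau}$. Since $p>2d\tau$, these errors sum to $O(h_0^{p-\iota k\tau})$.

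Discarding the scales $h<1/n$ costs $O(n^{-(p-d\tau)})=O(1/n)$. Discarding the centres farther than $h\ell^3$ from $D$ costs $O(1/n)$ uniformly, since $|\varphi(z)|\le Ce^{-c|z|^{1/2}}$. All discarded terms together have supremum norm $O(h_0^{p-d/q}+1/n)=o(1)$ on $D$. □

**Theorem 3.2 (sigmoid neural net estimator)**
*Let $\sigma=\sigma_s$, $L\le M\le\infty$, and $\beta=n^B$ with fixed $B\ge1$. Then*

$$\sup_{\alpha_0\in W}E\|\alpha_n^*-\alpha_0\|_2^2=O\big((\log n)^C\,n^{-\frac{2s}{2s+d}}\big). \tag{3.3}$$

*The same bound holds for the ML-estimator with a suitable $K\le\sqrt n$. In particular, the exponent in Theorem 2.2 is sharp.*

**Proof:** We first show that for each scale $h$ there is a set of at most $h^{-d}\ell^C$ sigmoid nodes with the following property. Every atom of scale $h$ is uniformly within $n^{-3}$ of a combination, of bounded weight, of at most $h^{-k}\ell^C$ of these nodes.

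Fourier inversion in polar coordinates gives $\varphi(z)=\int g(u\cdot z)\,du$. Here $du$ is the uniform distribution on the unit sphere and $\widehat g(\lambda)=c|\lambda|^k\widehat\varphi(\lambda e_1)$. For an atom and $z\in D$ we have $|z/h-\nu|\le R:=C\ell^3/h$.

Since $|g^{(j)}|\le C3^j$, the Taylor polynomial of $g$ of degree $\lceil20R\rceil$ has error $O(n^{-4})$ on $[-R,R]$. By Carathéodory's theorem there are probability weights $\omega_u$ on $O(R^k)$ points of the sphere that integrate polynomials of this degree exactly. Hence

$$\varphi(z/h-\nu)=\sum_u\omega_u\,g(u\cdot z/h-u\cdot\nu)+O(n^{-4}).$$

The Fourier transform of $\sigma_s'$ is $\pi\lambda/\sinh(\pi\lambda)$. Thus $g=\Theta*\sigma_s$, where $\widehat\Theta(\lambda)=i\widehat g(\lambda)\sinh(\pi\lambda)/\pi$. This transform is compactly supported and of Gevrey class 2, so $|\Theta(b)|\le Ce^{-c|b|^{1/2}}$ for $|\operatorname{Im}b|\le1$. In

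$$g(u\cdot z/h-u\cdot\nu)=\int\Theta(b-u\cdot\nu)\,\sigma_s(u\cdot z/h-b)\,db$$

the integrand is holomorphic in this strip, with uniformly bounded integrals of its modulus along horizontal lines. By Poisson summation, the trapezoidal rule on $\ell^{-2}\mathbb Z$ has error $O(e^{-2\pi\ell^2})$. The terms with $|b-u\cdot\nu|>\ell^3$ contribute $O(n^{-4})$.

This leaves $O(R^k\ell^5)$ nodes for each atom, with bounded weight. All of them satisfy $|b|\le CR$, so they come from a common set of $O(R^d\ell^2)$ nodes. The claim follows.

Now apply Lemma 3.1 with $\iota=1$ and $h_0=n^{-1/(2s+d)}$. For $h\ge h_0$ we use the common set of nodes. For $h<h_0$ we need at most $Cm_hh^{-k}\ell^C=Ch_0^{-d}\ell^C$ nodes. Altogether we obtain a net with $K\le h_0^{-d}\ell^C\le\sqrt n$ nodes and weight at most $n$. It is uniformly within $n^{-2}$ of $\widetilde\alpha$, and so is bounded by $L$. By (3.2), the risk is $O(h_0^{2s}+h_0^{-d}\ell^C/n)$. □

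## 4 Truncated nets, optimal rates and open questions

We now show that the condition on $M$ in (2.5) cannot be omitted. The lower bounds for sums of ridge functions of Maiorov (1999) and of Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024) concern norms at least as strong as $L^1$. After truncation, approximation in measure is enough.

We exploit this by a product of Riesz type, which has mean one but is small at most points; see Zygmund (1959, Chapter V). For the statistical application we must control the size and steepness of the ridge profiles as well as their number.

**Proposition 4.1** *Let $n\ge3$, let $1\le r\le\log n$ be an integer, and let $\phi\in\mathcal A_n$. There are at most $Cr^kn^{C/r}$ linear forms $u$, with $|u|\le d$ on $D$, and real trigonometric polynomials $g_u$ such that*

$$\int_D\Big|\phi(z)-\sum_ug_u(u(z))\Big|^{1/2}dz\le Cn^{-3},\qquad \sup_{\mathbb R}\big(|g_u|+|g_u'|\big)\le n^{Cr}. \tag{4.1}$$

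*The constants depend only on $d$ and the fixed function $\varphi$.*

**Proof:** Write $e(v)=e^{2\pi iv}$, and let $\|g\|_A$ be the sum of the moduli of the Fourier coefficients of $g$. Put $H=n^8$. Let $N$ be the smallest integer $N\ge N_0$ with $N^r\ge n^{8d+3}$, where $N_0$ is a large absolute constant. Define

$$r_i=(5^i-1)r,\qquad m_i=r_i-r_{i-1}=4(r_{i-1}+r),\qquad Q=13HN^{r_k+2r+1}.$$

Then $N\le Cn^{C/r}$. Since $r\le\log n$, we also have $Q\le n^C$.

*The product.* Let $F(v)=\sum_{|j|<N}F_je(jv)$, with $F_j=1-|j|/N$, be the Fejér kernel. Put $R_l(v)=\prod_{i=1}^lF(Q^iv)$ and $R_0=1$.

The function $F^{1/2}$ has integral $O(N^{-1/2}\log N)$ and Lipschitz constant $O(N^{3/2})$. As $Q\ge N^3$, all its Riemann sums with $Q$ equidistant points are at most $N^{-1/4}$. For every $1$-periodic $\Phi\ge0$ this gives

$$\int_0^1F^{1/2}(v)\,\Phi(Qv)\,dv\le N^{-1/4}\int_0^1\Phi .$$

By induction and by telescoping,

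$$\int_0^1R_m^{1/2}\le N^{-m/4},\qquad 1=R_m(v)-\sum_{l=1}^m\ \sum_{0<|j|<N}F_jR_{l-1}(v)\,e(jQ^lv). \tag{4.2}$$

*One exponential.* We claim that for $0\le i\le k$ there is a family $U_i$ of linear forms $z_1+t_2z_2+\dots+t_{i+1}z_{i+1}$, with all $|t_j|\le1$, such that

$$|U_i|\le\prod_{j\le i}2Nm_j\le N^{r_i}$$

and the following holds. For every $\xi\in\mathbb Z^d$ with $|\xi|_\infty\le H$ there are trigonometric polynomials $g_u$ of degree at most $2HNQ^{r_i}$ with

$$\sum_{u\in U_i}\|g_u\|_A\le N^{r_i},\qquad \int_D\Big|e\Big(\sum_{j\le i+1}\xi_jz_j\Big)-\sum_{u\in U_i}g_u(u)\Big|^{1/2}\le2iN^{-r}. \tag{4.3}$$

The family $U_i$ does not depend on $\xi$.

For $i=0$ take the single form $z_1$. For the step from $i-1$ to $i$ put $y=z_{i+1}$, $\eta=\xi_{i+1}$ and $P=Q^{r_{i-1}}$. Let $U_i$ consist of $U_{i-1}$ and the forms

$$u'=u+\frac y{jPQ^l},\qquad u\in U_{i-1},\quad0<|j|<N,\quad1\le l\le m_i .$$

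If $\eta=0$, keep the old profiles. Otherwise put $G_{u,l}(v)=g_u(v)R_{l-1}(\eta Pv)$. Then (4.2) gives the identity

$$g_u(u)e(\eta y)=g_u(u)e(\eta y)R_{m_i}(\eta Pu)-\sum_{l,j}F_j\,G_{u,l}(u)\,e(j\eta PQ^lu'). \tag{4.4}$$

We drop the first term on the right. The integer $\eta P$ is nonzero, so we may integrate first in $z_1$ and use (4.2). The dropped terms add to the integral in (4.3) at most

$$\sum_u\|g_u\|_A^{1/2}N^{-m_i/4}\le N^{r_{i-1}-m_i/4}=N^{-r}.$$

In the remaining terms we replace $G_{u,l}(u)$ by $G_{u,l}(u')$, which makes them functions of $u'$ alone. We have

$$\deg G_{u,l}\le2HNPQ^{l-1},\qquad \|G_{u,l}\|_A\le N^{l-1}\|g_u\|_A .$$

Since $\sum_{j\ne0}F_j=N-1$, it follows that $\sum_{u,l,j}F_j\|G_{u,l}\|_A\le N^{r_i}$. Also $|u-u'|\le1/(PQ^l)$ on $D$. The replacement therefore changes the total sum by at most $4\pi HN^{r_i+1}/Q\le N^{-2r}$ at each point. It adds at most $N^{-r}$ to the integral.

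The new profiles $-F_jG_{u,l}(v)e(j\eta PQ^lv)$ have degree at most $2HNQ^{r_i}$. This proves the claim.

*An atom.* The atom $\phi$ is bounded by $C$ and has Lipschitz constant at most $Cn$. The $1$-periodic continuation of $\phi|_D$ therefore has $L^1$-modulus of continuity at most $Cnt$ at distance $t$. Its Fejér mean of degree $H$ has bounded coefficients and is within $Cn(\log H)/H\le Cn^{-6}$ of $\phi$ in $L^1$.

Apply (4.3) with $i=k$ to each of the $(2H+1)^d$ exponentials in this mean. Add the profiles that belong to the same form, and take real parts. As $(2H+1)^dN^{-r}\le Cn^{-3}$, the first bound in (4.1) follows. The second follows from the bounds on the degrees and on $\|\cdot\|_A$. □

Following Maiorov and Pinkus (1999), we now store the profiles in one activation function.

**Theorem 4.2 (truncated neural net estimator)**
*There are a strictly increasing $C^\infty$ activation function $\sigma^*$ and a constant $C_*$, both depending only on $k$, with the following property. Let $\alpha_n^*$ be the estimator (3.1) with $\sigma=\sigma^*$, $M=\infty$ and $\beta=n^B$, where $1\le B\le\log n$ may depend on $n$. Then, for all $p\in\mathbb N$ and $1\le q<2$ with $pq>d$,*

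$$\sup_{\alpha_0\in W}E\|\alpha_n^*-\alpha_0\|_2^2=O\Big((\log n)^C\,n^{-\frac{2p}{2p+d}+\frac{C_*}B}\Big). \tag{4.5}$$

*For $B=\log n$ this is the minimax rate up to a power of $\log n$.*

**Proof:** List the profiles of Proposition 4.1, for all $n$, $r$ and $\phi\in\mathcal A_n$, as $g_1,g_2,\dots$ in order of increasing $n$. The profiles belonging to $n$ have indices at most $n^C$. Let $\zeta$ be a smooth cutoff that equals $1$ on $[-d,d]$ and is supported in $(-2d,2d)$. Put

$$\sigma^*(v)=\frac12+\frac{\arctan v}\pi+\sum_{i\ge1}\varepsilon_i\,(\zeta g_i)(v-4di),\qquad \varepsilon_i=\frac c{i^2\big(1+\sup|(\zeta g_i)'|\big)} .$$

The summands have disjoint supports in $(0,\infty)$, and the sum is locally finite. For small $c=c(d)$ the derivative of $\sigma^*$ is positive. Its limits are $0$ and $1$. For $|v|\le d$,

$$g_i(v)=\varepsilon_i^{-1}\big(\sigma^*(v+4di)+\sigma^*(-v-4di)-2\sigma^*(0)\big).$$

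So each ridge function in (4.1) is a $\sigma^*$-net with three nodes and weight at most $n^{Cr}$.

Apply Lemma 3.1 with $\iota=0$ and $h_0=n^{-1/(2p+d)}$. Replace each of the at most $h_0^{-d}\ell^C=o(n)$ atoms of $\widetilde\alpha$ by its net. For large $n$ this gives a net $f$ of weight at most $n^{C_1r}$ with

$$K\le h_0^{-d}\ell^Cn^{C_1/r}$$

nodes, where $C_1\ge1$ depends only on $k$. Since $|\widetilde\alpha|\le L$, (4.1) yields

$$\|T_Lf-\widetilde\alpha\|_2^2\le(2L)^{3/2}\int_D|f-\widetilde\alpha|^{1/2}\le Cn^{-2}.$$

Take $r=\lfloor B/C_1\rfloor$ and $C_*=2C_1^2$. If $r=0$ or $K>n$, then (4.5) is trivial, because the risk is at most $4L^2$. Otherwise $C_1/r\le C_*/B$, and (4.5) follows from (3.2).

Finally, by (2.2) the Kullback–Leibler divergence is equivalent to the squared $L^2$-distance. The usual hypercube argument therefore gives the minimax lower bound $cn^{-2p/(2p+d)}$ on $W$. □

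Theorem 2.2 applies to $\sigma^*$ as well. For a sufficiently large fixed $B$, the estimator of Theorem 4.2 is therefore faster by a power of $n$ than every ML-estimator satisfying (2.5), even one with the same activation function and the same weight bound. For example, let $k=1$, $p=3$ and $q=1$. The best exponent under (2.5) is $5/7$, while unrestricted truncation permits every exponent below the minimax value $3/4$.

The function $\sigma^*$ is built for this purpose and is not proposed for computation. We do not know whether unrestricted truncation with large weights also helps the standard sigmoid or the threshold function. In particular, Theorem 2.2 does not cover the sieves of DR (2001) with $M=\beta=\infty$. It also remains open whether the term $C_*/B$ in (4.5) is necessary.
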